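# A Short Convergence Proof for the IGO Flow of Isotropic Gaussian Distributions on Convex Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information geometric optimization (IGO) flow is a continuous time model of evolution strategies. Glasmachers showed that for isotropic Gaussian search distributions on a convex quadratic function every trajectory converges to the Dirac peak at the optimum, provided that the step size $\sigma$ grows on linear functions. We give a short, self-contained proof of this theorem. One integration by parts along the rays from the optimum shows that a weighted Euclidean norm $\rho$ of the parameters decreases. Continuity and compactness then show that $\rho^K/\sigma$ decays exponentially for large $K$. The proof needs no regularity of the weight function, yields a linear convergence rate, and makes no use of convexity.

## 1 Introduction

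An evolution strategy (ES) adapts the mean and the step size of its search distribution simultaneously, and a convergence proof has to control both. The information geometric optimization (IGO) flow [8] isolates this difficulty, because it replaces the random iteration with a differential equation. The basic test case is the family of isotropic Gaussians on a convex quadratic function.

Two convergence proofs for this case appeared in 2012. Glasmachers [6] admits every non-increasing weight function that makes the step size grow on linear functions. He controls the mean by slicing intersections of balls and ellipsoids, determines the sign of the step size change near and far from the optimum, and follows the trajectory through three regimes. Akimoto, Auger, and Hansen [2] give the shortest earlier argument known to us. They assume in addition that the weight function is Lipschitz continuous, which excludes truncation selection. They use a correlation inequality to show that the second moment about the optimum decreases, construct a compact set that traps non-convergent trajectories, and apply an extension of Lyapunov's theorem to boundary points. More recent work treats algorithms in discrete time [3,5,7,10].

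We prove the theorem of [6] in its full generality from two elementary lemmas. The idea is that contracting the search distribution towards the optimum improves every sample. Differentiating this statement produces a decreasing norm, whatever the shape of the level sets. A single differential inequality then gives convergence, together with the linear rate that is announced without proof in [6].

Several ingredients have precedents. A quadratic Lyapunov function is used in [2]; ours has a different coefficient, which turns its derivative into the integral of a weight against a divergence. The ensuing integration by parts is a form of Stein's identity [9]. The comparison with linear functions at small step sizes occurs in both [2] and [6], and the compact half-sphere of parameters comes from [6]. Potentials that penalize a small step size are familiar from drift analysis [1]. No result of these papers is used below.

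## 2 The Information Geometric Optimization Flow

Let $f:\mathbb{R}^d\to\mathbb{R}$ be the fitness function to be minimized. For $\theta=(\mu,\sigma)$ in $\Theta=\mathbb{R}^d\times(0,\infty)$ let $P_\theta$ be the Gaussian distribution with mean $\mu$ and covariance matrix $\sigma^2 I$, and let $p_\theta$ be its density. Fix a non-increasing weight function $w:[0,1]\to\mathbb{R}$. Such a function is bounded and has at most countably many discontinuities. A point $x$ is weighted according to its rank:

$$W_\theta(x)=w\big(q_\theta(f(x))\big),\qquad q_\theta(y)=P_\theta(\{f<y\}).$$

The IGO vector field $V=(V_\mu,V_\sigma)$ is

$$V(\theta)=\int W_\theta(x)\begin{pmatrix}x-\mu\\[2pt] \kappa\sigma\left(\dfrac{\|x-\mu\|^2}{\sigma^2}-d\right)\end{pmatrix}p_\theta(x)\,dx. \tag{1}$$

The constant is $\kappa=1/(4d)$ in [6], while the equations of [2] correspond to $\kappa=1/(2d)$. We allow any $\kappa>0$.

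A *trajectory* is a solution of $\dot\theta=V(\theta)$ in $\Theta$, started at $\theta(0)=\theta_0=(\mu_0,\sigma_0)$ and continued forward as far as possible. Our statements hold for every trajectory, so uniqueness of solutions plays no role. The flow commutes with translations and is unchanged by strictly increasing transformations of $f$. In particular, we may place the optimum at the origin.

Throughout, $Z$ and $Z'$ are independent standard normal vectors in $\mathbb{R}^d$.

## 3 Analysis of the IGO Flow

We measure the distance from $\theta$ to the Dirac peak $(0,0)$ by the norm

$$\rho(\theta)=\sqrt{\|\mu\|^2+\sigma^2/\kappa}.$$

The time derivative of $\rho^2/2$ under the flow is

$$D(\theta)=\langle\mu,V_\mu(\theta)\rangle+\sigma V_\sigma(\theta)/\kappa.$$

The first lemma determines its sign.

**Lemma 1.** *Let $\theta\in\Theta$. Suppose that for every unit vector $u$ the function $r\mapsto W_\theta(ru)$ is non-increasing and non-constant on $(0,\infty)$. Then $D(\theta)<0$.*

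*Proof.* We have $\langle\mu,x-\mu\rangle+\|x-\mu\|^2=\langle x,x-\mu\rangle$ and $\nabla p_\theta(x)=-(x-\mu)\,p_\theta(x)/\sigma^2$. Hence equation (1) gives

$$
\begin{aligned}
D(\theta)&=\int W_\theta(x)\,\big(\langle x,x-\mu\rangle-d\sigma^2\big)\,p_\theta(x)\,dx\\
&=-\sigma^2\int W_\theta(x)\,\big(d\cdot p_\theta(x)+\langle x,\nabla p_\theta(x)\rangle\big)\,dx\\
&=-\sigma^2\int_{\|u\|=1}\int_0^\infty W_\theta(ru)\,h_u'(r)\,dr\,du ,
\end{aligned}
\tag{2}
$$

where the last step uses polar coordinates and $h_u(r)=r^d\,p_\theta(ru)$. All integrals converge absolutely, since $W_\theta$ is bounded.

The function $h_u$ is positive on $(0,\infty)$ and tends to zero at both ends. By hypothesis, the Stieltjes measure $\nu_u$ of $r\mapsto-W_\theta(ru)$ on $(0,\infty)$ is non-negative and non-zero, and it is finite. Integration by parts yields

$$\int_0^\infty W_\theta(ru)\,h_u'(r)\,dr=\int_{(0,\infty)}h_u\,d\nu_u>0$$

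for every $u$. ∎

To see where $\rho$ comes from, take $\kappa=1/(2d)$. The Fisher metric at $\theta$ is then the quadratic form $\rho^2$ divided by $\sigma^2$ (see, e.g., [4]). As $V$ is a natural gradient, $D(\theta)/\sigma^2$ is the derivative of the expected weight in the direction $\theta$. This is the direction that dilates the distribution away from the optimum, which can only lower the weight of each sample.

### 3.1 Linear Objective Functions

Let $f$ be a positive multiple of $\langle u,x\rangle$ with $\|u\|=1$, and put $N=\langle u,Z\rangle$. Then $W_{(0,1)}(Z)=w(\Phi(N))$, where $\Phi$ is the standard normal distribution function. The part of $Z$ orthogonal to $u$ is independent of $N$, and its expected squared length is $d-1$. Therefore $V_\sigma(0,1)$ equals

$$L=\kappa\,\mathbb{E}\big[w(\Phi(N))\,(N^2-1)\big]$$

for every non-zero linear function. From now on we impose the hypothesis of [6].

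**Assumption.** The weight function satisfies $L>0$.

In particular, $w$ is not constant on $(0,1)$, because $\mathbb{E}[N^2-1]=0$.

### 3.2 Convex Quadratic Objective Functions

Let $f(x)=x^TQx$ with $Q$ symmetric and positive definite. For each unit vector $u$ the rank $q_\theta(f(ru))$ is non-decreasing in $r$, with limit $0$ as $r\to0$ and limit $1$ as $r\to\infty$. Since $w$ is non-increasing and not constant on $(0,1)$, Lemma 1 applies:

$$D(\theta)<0\qquad\text{for all }\theta\in\Theta. \tag{3}$$

It remains to rule out that the flow stalls at $\sigma=0$. We therefore add this boundary to the parameter space and set $M=\big(\mathbb{R}^d\times[0,\infty)\big)\setminus\{(0,0)\}$.

**Lemma 2.** *The field $V/\sigma$ extends to a bounded continuous function $v=(v_\mu,v_\sigma)$ on $M$. It satisfies $v_\sigma(\mu,0)=L$ for all $\mu\ne0$, and $v(\lambda\theta)=v(\theta)$ for all $\lambda>0$.*

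*Proof.* For $\theta\in M$ define

$$g_\theta(z)=2\langle Q\mu,z\rangle+\sigma z^TQz,\qquad R_\theta(z)=\Pr\big(g_\theta(Z')<g_\theta(z)\big),$$

$$v(\theta)=\mathbb{E}\left[w\big(R_\theta(Z)\big)\begin{pmatrix}Z\\ \kappa\,(\|Z\|^2-d)\end{pmatrix}\right].$$

The function $v$ is bounded because $w$ is. If $\sigma>0$, then $f(\mu+\sigma z)=f(\mu)+\sigma g_\theta(z)$ shows that $w(R_\theta(z))=W_\theta(\mu+\sigma z)$, so $V=\sigma v$ by (1). If $\sigma=0$, then $g_\theta$ is linear and non-zero, so $v_\sigma=L$. From $g_{\lambda\theta}=\lambda g_\theta$ we get $v(\lambda\theta)=v(\theta)$.

For continuity, let $\theta_n\to\theta$ in $M$. The polynomial $g_\theta$ is not constant, so $g_\theta(Z')$ has no atoms. For each fixed $z$, the indicator of $g_{\theta_n}(Z')<g_{\theta_n}(z)$ thus converges almost surely to that of $g_\theta(Z')<g_\theta(z)$, and $R_{\theta_n}(z)\to R_\theta(z)$. The absence of atoms also makes $R_\theta(Z)$ uniform on $[0,1]$, so it is almost surely a continuity point of $w$. Dominated convergence gives $v(\theta_n)\to v(\theta)$. ∎

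**Theorem 1.** *Let $f(x)=x^TQx$ with $Q$ symmetric and positive definite, and let $w$ be non-increasing with $L>0$. For every $\theta_0\in\Theta$, each trajectory starting at $\theta_0$ is defined for all $t\ge0$ and converges to $(0,0)$. More precisely, there are constants $K\ge2$ and $\varepsilon>0$, independent of the trajectory, such that*

$$\rho(\theta(t))^{K-1}\le\sqrt{\kappa}\;\frac{\rho(\theta_0)^K}{\sigma_0}\;e^{-\varepsilon t}. \tag{4}$$

*Proof.* Solutions exist by Peano's theorem, as $V$ is continuous. Along a solution $\rho$ decreases by (3), and $\dot\sigma/\sigma=v_\sigma$ is bounded. On bounded time intervals the solution therefore stays in a compact subset of $\Theta$, so it continues for all $t\geq 0$.

The rates $a=-\dot\rho/\rho$ and $b=\dot\sigma/\sigma$ are given by

$$a=-\frac{\sigma}{\rho^2}\Big(\langle\mu,v_\mu\rangle+\frac{\sigma v_\sigma}{\kappa}\Big),\qquad b=v_\sigma .$$

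By Lemma 2 these functions are continuous on $M$ and invariant under $\theta\mapsto\lambda\theta$. Where $\sigma>0$ we have $a=-D/\rho^2>0$. Where $\sigma=0$ we have $a=0$ and $b=L>0$.

Consequently the open subsets $\{Ka+b>0\}$ of $M$, for $K=2,3,\dots$, increase with $K$ and cover $M$. One of them contains the compact set $S=\{\theta\in M\mid\rho(\theta)=1\}$. Fix this $K$, and let $\varepsilon>0$ be the minimum of $Ka+b$ on $S$. By scale invariance, $Ka+b\ge\varepsilon$ on all of $M$. Along every trajectory we obtain

$$\frac{d}{dt}\log\frac{\rho^K}{\sigma}=-(Ka+b)\le-\varepsilon .$$

Integrating and using $\sigma\le\sqrt\kappa\,\rho$ proves (4). ∎

### 3.3 Objective Functions with Star-Shaped Sub-Level Sets

The proof of the main theorem is complete. It used so little about $f$ that the convergence statement carries over to a much larger class.

**Theorem 2.** *Let $f$ be continuously differentiable, with $\langle x,\nabla f(x)\rangle>0$ for $x\ne0$ and $f(x)\to\infty$ as $\|x\|\to\infty$. If $w$ is non-increasing with $L>0$, then every trajectory is defined for all $t\ge0$ and converges to $(0,0)$.*

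*Proof.* Along each ray from the origin, $f$ increases strictly from its unique minimum to infinity. Thus (3) follows as before. Each level set meets each ray at most once and so has measure zero. In the proof of Lemma 2 take

$$g_\theta(z)=\int_0^1\langle\nabla f(\mu+s\sigma z),z\rangle\,ds .$$

This function is continuous in $\theta$. It equals $(f(\mu+\sigma z)-f(\mu))/\sigma$ for $\sigma>0$, and it is linear and non-zero for $\sigma=0$. In both cases $g_\theta(Z')$ has no atoms. Hence Lemma 2 holds except for scale invariance. Global existence, the continuity of $a$ and $b$, and their signs follow as in Theorem 1.

Suppose that $\rho$ decreases to a limit $\rho_\infty>0$ along some trajectory. This trajectory stays in the compact set $\{\theta\in M\mid\rho_\infty\le\rho(\theta)\le\rho(\theta_0)\}$. Choose $K$ and $\varepsilon$ for this set in place of $S$. Then (4) holds along the trajectory, which contradicts $\rho_\infty>0$. ∎

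Up to translation, Theorem 2 covers every differentiable convex function with a unique minimizer, as well as many functions with non-convex sub-level sets.

## 4 Discussion

The convergence theorem of [6] has been reduced to an integration by parts, an application of dominated convergence, and one compactness argument. Two changes account for the simplification.

The first is the choice of the norm. In [6] the mean and the step size are studied separately, which requires the geometry of ellipsoids. In [2] they are combined into $\|\mu\|^2+d\sigma^2$, whose decrease rests on a strict correlation inequality for functions of several variables. In the normalization of [2] our function is $\rho^2=\|\mu\|^2+2d\sigma^2$. With the additional factor two, the weight in (2) is integrated against the divergence of $x\,p_\theta(x)$, and the sign can be read off on each ray.

The second is the quotient $\rho^K/\sigma$. Its numerator records progress towards the optimum, and its denominator records the recovery from a step size that is too small. One differential inequality thus replaces the thresholds and regimes of [6], and also the trapping set and the extended Lyapunov theorem of [2].

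The constants $K$ and $\varepsilon$ come from compactness, so the proof does not show how the rate depends on the dimension or on the condition number of $Q$. Explicit constants would be useful for transferring the result to algorithms with finite populations. It is also natural to ask whether contracting the distribution by general linear maps leads to a similar argument for Gaussians with a full covariance matrix.
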